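\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,bm}
\usepackage{algorithm,algorithmic,float}
\usepackage[top=1.3in,bottom=1.0in,left=1.3in,right=1.3in]{geometry}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\TV}{{\rm TV}}
\newcommand{\im}{\operatorname{Im}}

\title{Uniqueness, stability and a convex method for multilayer deconvolution of a single adaptive optics image}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive optics (AO) flood image of the retina adds up light from several depths, each blurred by its own point spread function (PSF). Myopic deconvolution methods assume that all depths carry the same object, and estimate this object together with the weights of the PSFs. We prove that one image determines these unknowns, and much more. For a circular pupil and polynomial aberrations of any degree, a single incoherent image of finitely many compactly supported layers determines the number of layers, every layer, and its defocus and aberration, up to the trivial symmetries. The layers may be unrelated, and no sparsity, positivity, genericity or phase diversity is needed. Compact support can be weakened to decay faster than every Gaussian, but not to Gaussian decay. For known phases we prove a stability estimate, which is of H\"older type for defocus and astigmatism. In that case a convex relaxation of total variation (TV) myopic deconvolution recovers the layers and the weights at polynomial cost. The proofs rest on an identity for the two analytic continuations of the optical transfer function through its cusp at zero frequency.
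\end{abstract}

\section{Introduction}
Image deconvolution seeks an object $\bm x$ from data $\bm d=A\bm x+\bm e$, where the matrix $A$ is defined by a point spread function (PSF) and $\bm e$ is noise. The problem is called blind if the PSF is unknown, and myopic if it is known up to a few parameters. Adaptive optics (AO) flood imaging of the retina is myopic, because the detector collects light from planes at different distances from focus. Blanco and Mugnier \cite{BM} reduce the problem to two dimensions by assuming that every plane shows the same object, up to a weight. Chen, Herring, Nagy, Xi and Yu \cite{CHNXY} adopt this separable model, add total variation (TV) regularization, and develop the ADMM-LAP method for
\begin{equation}\label{eq:myopic}
\min_{\bm x\ge0,\ \bm w\ge0,\ \sum_jw_j=1}\ \Phi(\bm x,\bm w)=\frac\mu2\Big\|\sum_{j=1}^pw_jA_j\bm x-\bm d\Big\|_2^2+\TV(\bm x).
\end{equation}

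The analysis in \cite{CHNXY} concerns stationary points. It does not address whether the data determine the object and the weights, and there are reasons for doubt. Joint estimation is shown in \cite{BM} to be degenerate, and is replaced there by marginalization under a statistical model of the object; see \cite{DE} for recent work in that direction. TV regularization also favors the least blur \cite{Levin,PF}. When aberrations are unknown, the usual remedy is a second image with a known phase diversity \cite{PSF}. The single-image uniqueness results that we know restrict the object. The zero-sheet method \cite{LB} needs generic factors and a compactly supported PSF, which a diffraction PSF never is. Other results assume generic subspaces or sparsity \cite{ARR,LLB}, or point sources \cite{Chimitt,LC}.

Here we drop the separability assumption and study the layered model
\begin{equation}\label{eq:layers}
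d=h_{\phi_1}*x_1+\dots+h_{\phi_p}*x_p ,
\end{equation}
where $h_\phi$ is the PSF of a circular pupil with polynomial phase $\phi$. At each frequency this is one equation for $p$ unknowns, even if the phases are given. Nevertheless the problem is determined. Our results are the following.
\begin{itemize}
\item The image $d$, known on any open set, determines $p$, all the layers $x_j$ and all the phases $\phi_j$, up to the symmetries of the individual PSFs. This holds for all layers of compact support, or of faster than Gaussian decay (Theorem \ref{thm:unique}).
\item For known phases, the layers depend on $d$ with a modulus of continuity $\exp(-\alpha|\log\epsilon|^\kappa)$ on every bounded frequency band. For defocus and astigmatism $\kappa=1$, so the dependence is H\"older (Theorem \ref{thm:stable}). A convex relaxation of \eqref{eq:myopic} attains this accuracy from finitely many noisy samples (Theorem \ref{thm:convex}).
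\item In the separable model with pure defocus, even a continuous depth profile is determined, and the weights are Lipschitz stable up to a logarithm (Theorem \ref{thm:sep}).
\item Uniqueness fails for Gaussian decay and for $C^\infty$ phases. Without separability, the H\"older exponent must tend to zero as $p$ grows.
\end{itemize}

The closest earlier argument is that of Maretzke \cite{Maretzke} for coherent near-field phase retrieval. There the data contain Fresnel factors $e^{\pm i\xi^2}$, whose growth in the complex plane cannot be balanced by Fourier transforms of compactly supported objects. We use the same principle. An incoherent transfer function, however, has compact support and is not entire. The new step is that its two continuations through the cusp at $\xi=0$ add up to an explicit entire function, whose growth encodes the phase. The stability proof uses standard tools of analytic extrapolation (compare \cite{DT}), together with a doubling estimate that removes a logarithmic loss.

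Section 2 describes the imaging model. Section 3 contains the theorems, their proofs and the convex method. Section 4 gives the examples that delimit the results, and Section 5 concludes.

\section{Retinal imaging problem}
\subsection{Layered AO imaging model}
We use the scalar model of incoherent imaging \cite{Goodman}, in units where the pupil is the unit disc $\Omega\subset\R^2$. The PSF of a real phase $\phi$ is
\[
h_\phi(y)=\frac1{4\pi^3}\Big|\int_\Omega e^{i\phi(u)+iu\cdot y}\,du\Big|^2 .
\]
With the convention $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$, the optical transfer function $H_\phi=\hat h_\phi$ is
\begin{equation}\label{eq:otf}
H_\phi(\xi)=\frac1\pi\int_{(\Omega+\xi/2)\cap(\Omega-\xi/2)}e^{i\phi(u+\xi/2)-i\phi(u-\xi/2)}\,du .
\end{equation}
For smooth $\phi$ this function is Lipschitz, equals $1$ at the origin and vanishes for $|\xi|\ge2$. One integration by parts gives $h_\phi(y)\le C(1+|y|)^{-2}$.

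There are three trivial symmetries. Adding a constant to $\phi$ leaves $h_\phi$ unchanged. Adding a linear function translates $h_\phi$, which is the same as translating the layer. Finally, the twin phase
\[
\phi^\sharp(u)=-\phi(-u)
\]
has the same PSF as $\phi$. We therefore work in the space $\mathcal P$ of real polynomials on $\R^2$ without constant or linear terms. This covers every finite Zernike expansion. We call $\phi_1,\dots,\phi_p\in\mathcal P$ \emph{admissible} if $\phi_j\notin\{\phi_k,\phi_k^\sharp\}$ whenever $j\ne k$. Layers whose phases are equal or twins enter \eqref{eq:layers} only through their sum, so this condition is necessary.

In retinal imaging $\phi_j=\phi+z_j|u|^2$, where $\phi$ is the residual aberration and the depths $z_j$ are distinct. Such a family is admissible unless the even part of $\phi$ is pure defocus and two planes lie symmetrically about the best focus.

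A layer is a finite signed measure $x$ on $\R^2$. We call it \emph{localized} if $\int e^{a|y|^2}d|x|(y)<\infty$ for every $a>0$. Compactly supported layers are localized. For a localized layer, $\hat x$ is entire on $\C^2$ and
\begin{equation}\label{eq:mintype}
|\hat x(\xi)|\le C_a\,e^{|\xi|^2/(4a)}\qquad\text{for every }a>0,
\end{equation}
since $|\xi||y|\le a|y|^2+|\xi|^2/(4a)$.

\subsection{Layered deconvolution model with TV regularization}\label{sec:discrete}
We identify $\bm x\in\R^{n^2}$ with the measure that has masses $x_i$ at the nodes of a uniform $n\times n$ grid on $[-R,R]^2$. As in \cite{CHNXY}, $\TV(\bm x)=\sum_i\|D_i\bm x\|_2$, where $D_i\bm x$ is the pair of first differences at node $i$. Hence $\TV(\bm x)\le4\|\bm x\|_1$. The detector takes Nyquist samples in a window of radius $L$:
\[
\mathcal Sf=\tfrac\pi2\big(f(y)\big)_{y\in\frac\pi2\mathbb Z^2,\ |y|\le L},\qquad A_j\bm x=\mathcal S(h_{\phi_j}*\bm x).
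\]
No periodic boundary condition is imposed, so the window records light diffracted beyond the support of the object. We consider the convex problem
\begin{equation}\label{eq:convex}
\min_{\bm x_1,\dots,\bm x_p\ge0}\ \Psi(\bm x_1,\dots,\bm x_p)=\frac\mu2\Big\|\sum_{j=1}^pA_j\bm x_j-\bm d\Big\|_2^2+\sum_{j=1}^p\TV(\bm x_j).
\end{equation}
It relaxes \eqref{eq:myopic}, because $\Psi(w_1\bm x,\dots,w_p\bm x)=\Phi(\bm x,\bm w)$ at feasible points. Lifting a bilinear problem is a familiar device \cite{ARR}. In the present case no rank penalty will be needed.

\textbf{Notations}: The total mass of $|x|$ is $\|x\|_1$, and $[x]_B=\sup\{|\hat x(\xi)|:\xi\in\R^2,\ |\xi|\le B\}$. In particular $[x]_2$ controls, uniformly and in $L^2$, the image of $x$ through a perfectly focused pupil. For a function of one complex variable, $|f|_T=\max_{|t|\le T}|f(t)|$. Positive constants $c$ and $C$ may change from line to line.

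We use three classical facts on holomorphic functions \cite{Ransford}.
\begin{itemize}
\item[(F1)] If $f\not\equiv0$ is entire, the mean of $\log|f|$ over $|t|=T$ is finite and nondecreasing in $T$.
\item[(F2)] For such $f$, $\log|f|_T$ is a convex function of $\log T$. In particular $|f|_T\le|f|_1^{\vartheta}|f|_{2T}^{1-\vartheta}$ for $T\ge1$, where $\vartheta=\log2/\log(2T)$.
\item[(F3)] Let $U$ be an open disc, $J\subset U$ a closed segment of positive length and $K\subset U$ a compact set. There is $b\in(0,1)$ such that $\sup_K|f|\le(\sup_J|f|)^b(\sup_U|f|)^{1-b}$ for all bounded holomorphic $f$ on $U$. The same $b$ works after a dilation of $(U,J,K)$.
\end{itemize}

\section{Recovery schemes}
We first prove uniqueness and then make the argument quantitative. Next we analyze the convex method and its cost. The last subsection compares the layered model with the separable one.

\subsection{Uniqueness}

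\begin{theorem}\label{thm:unique}
Let $\phi_1,\dots,\phi_p\in\mathcal P$ be admissible, let $x_1,\dots,x_p$ be localized, and let $d=\sum_jh_{\phi_j}*x_j$.
\begin{enumerate}
\item If $d$ vanishes on a nonempty open set, then $x_1=\dots=x_p=0$.
\item Let $\tilde d=\sum_{j=1}^{\tilde p}h_{\tilde\phi_j}*\tilde x_j$ be a second image of this kind, and let all $x_j$ and $\tilde x_j$ be nonzero. If $d=\tilde d$ on a nonempty open set, then $\tilde p=p$ and, after renumbering, $\tilde x_j=x_j$ and $\tilde\phi_j\in\{\phi_j,\phi_j^\sharp\}$ for all $j$.
\end{enumerate}
\end{theorem}

In the myopic model $x_j=w_jx$ with $x\neq0$ and $\sum_jw_j=1$. Thus one image determines $x=\sum_jx_j$, the nonzero weights and their PSFs, even if the depths and the aberration are unknown.

The proof uses the entire function
\begin{equation}\label{eq:G}
G_\phi(\xi)=\frac1\pi\int_\Omega e^{i\phi(v+\xi)-i\phi(v)}\,dv,\qquad\xi\in\C^2,
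\end{equation}
and two lemmas. The first connects $G_\phi$ with the data.

\begin{lemma}\label{lem:cusp}
Let $\phi\in\mathcal P$ and let $\theta\in\R^2$ be a unit vector. There are holomorphic functions $H_\phi^\pm$ on $|t|<2$ with $H_\phi^\pm(t)=H_\phi(t\theta)$ for $0\le\pm t<2$. They are bounded on $|t|\le3/2$ uniformly in $\theta$, and
\begin{equation}\label{eq:cusp}
H_\phi^+(t)+H_\phi^-(t)=G_\phi(t\theta)+G_{\phi^\sharp}(t\theta).
\end{equation}
\end{lemma}
\begin{proof}
Let $K(u,t)=\pi^{-1}e^{i\phi(u+t\theta/2)-i\phi(u-t\theta/2)}$, let $\theta^\perp$ be a unit vector orthogonal to $\theta$, and put
\[
f_\pm(s,t)=\sqrt{1-s^2}\int_{-1}^1K\big((s\pm t/2)\theta+r\sqrt{1-s^2}\,\theta^\perp,\,t\big)\,dr .
\]
For real arguments these are the integrals of $K$ over the chords of $\Omega\pm t\theta/2$ orthogonal to $\theta$. They are holomorphic on $\{|s|<1\}\times\C$ and continuous on $[-1,1]\times\C$.

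The line $u\cdot\theta=0$ cuts the domain in \eqref{eq:otf} into one cap of each disc. Hence $H_\phi(t\theta)$ equals
\[
H_\phi^+(t):=\int_{t/2}^1f_-(s,t)\,ds+\int_{-1}^{-t/2}f_+(s,t)\,ds\qquad\text{for }0\le t<2,
\]
and it equals
\[
H_\phi^-(t):=\int_{-1}^{t/2}f_-(s,t)\,ds+\int_{-t/2}^{1}f_+(s,t)\,ds\qquad\text{for }-2<t\le0.
\]
Splitting each integral at $s=0$ shows that both expressions are holomorphic for $|t|<2$, with the stated bound. Their sum is $\int_{-1}^1(f_++f_-)\,ds$. The integral of $f_+$ is $G_\phi(t\theta)$. The integral of $f_-$ is $\pi^{-1}\int_\Omega e^{i\phi(v)-i\phi(v-t\theta)}dv$, which becomes $G_{\phi^\sharp}(t\theta)$ under $v\mapsto-v$.
\end{proof}

The second lemma shows that different phases give functions \eqref{eq:G} of very different size. For $M\ge2$ let
\[
\Sigma=\Big\{t\in\C:\ \frac\pi{3M}\le\arg t\le\frac{2\pi}{3M}\Big\}.
\]
On this sector $\im t^k\ge c|t|^k$ for $1\le k\le M$.

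\begin{lemma}\label{lem:growth}
Let $\psi_1,\dots,\psi_q\in\mathcal P$ be distinct and of degree at most $M$. After renumbering them, there are an arc $I$ of unit vectors of positive length and constants $a_0,c,T_0>0$ with the following property. For every $\theta\in I$, the functions $g_l(t)=G_{\psi_l}(t\theta)$ satisfy $|g_l|_T\le e^{a_0T^M}$ for $T\ge1$, and
\begin{equation}\label{eq:order}
|g_l(t)|\ge e^{-a_0|t|^M},\qquad|g_k(t)|\le e^{-c|t|^2}|g_l(t)|\quad(k>l)
\end{equation}
for all $t\in\Sigma$ with $|t|\ge T_0$.
\end{lemma}
\begin{proof}
The upper bound is immediate from \eqref{eq:G}. For nonzero $\chi\in\mathcal P$, let $\chi^{\rm top}$ be its homogeneous part of highest degree. That degree is at least $2$. Choose a closed arc $I$ on which $\chi^{\rm top}$ has no zero, for every nonzero $\chi$ among the $\psi_l$ and their differences. All estimates below are uniform in $\theta\in I$ as $t\to\infty$ in $\Sigma$.

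\emph{Step 1: one phase.} Let $\psi\in\mathcal P$ have degree $m\ge2$, with $m\le M$ and $\psi^{\rm top}\ne0$ on $I$. The vector $b=\nabla\psi^{\rm top}(\theta)$ is nonzero, since $b\cdot\theta=m\psi^{\rm top}(\theta)$. Use polar coordinates $v(r,s)=r(e\cos s+e^\perp\sin s)$, where $e=-b/|b|$. Taylor expansion in $v$ gives
\[
\psi(v+t\theta)-\psi(v)=\psi(t\theta)+t^{m-1}f(r,s),\qquad f(r,s)=-|b|\,r\cos s+O(|t|^{-1}).
\]
The function $f$ is entire in $(r,s)$ and $2\pi$-periodic in $s$. The error bound holds, with all derivatives, on compact subsets of $\C^2$. By Rouch\'e's theorem, $\partial_sf(1,\cdot)$ has exactly one zero $s_*$ in $|s|<1$. This zero is simple and $s_*=O(|t|^{-1})$. Put $v_*=v(1,s_*)$ and
\begin{equation}\label{eq:S}
S_\psi=\psi(v_*+t\theta)-\psi(v_*)=\psi(t\theta)+O(|t|^{m-1}).
\end{equation}
By periodicity and Cauchy's theorem, the angular contour may be shifted by $s_*$. Thus $G_\psi(t\theta)=\pi^{-1}e^{iS_\psi}Q$, where
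\[
Q=\int_{-\pi}^{\pi}\int_0^1\exp\Big(it^{m-1}\big[f(r,s+s_*)-f(1,s_*)\big]\Big)\,r\,dr\,ds .
\]
Write the bracket as $|b|(1-r\cos s)+\varrho(r,s)$. The $C^2$ norm of $\varrho$ on the domain of integration is $O(|t|^{-1})$, and $\varrho(1,0)=\partial_s\varrho(1,0)=0$. On that domain we therefore have
\[
|\varrho(r,s)|\le C|t|^{-1}(1-r+s^2),\qquad 1-r\cos s\ge c(1-r+s^2).
\]
Let $\Lambda=|t|^{m-1}$ and $\zeta=-i|b|t^{m-1}/\Lambda$. Then $\zeta$ stays in a compact subset of the open right half-plane, and for large $|t|$ the integrand is bounded by $e^{-c\Lambda(1-r+s^2)}$. Substitute $1-r=a/\Lambda$ and $s=\sigma/\sqrt\Lambda$. Along any sequence on which $|t|\to\infty$ and $\zeta\to\zeta_0$, dominated convergence gives
\[
\Lambda^{3/2}Q\to\int_{\R}\int_0^\infty e^{-\zeta_0(a+\sigma^2/2)}\,da\,d\sigma=\sqrt{2\pi}\,\zeta_0^{-3/2}\ne0 .
\]
By compactness, $c\le\Lambda^{3/2}|Q|\le C$ for large $|t|$. Hence
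\begin{equation}\label{eq:logG}
\log|G_\psi(t\theta)|=-\im S_\psi+O(\log|t|).
\end{equation}
This also holds for $\psi=0$, with $G_0=1$ and $S_0=0$. The first bound in \eqref{eq:order} follows.

\emph{Step 2: two phases.} Let $\psi\ne\tilde\psi$ be two of the $\psi_l$, and let $\chi=\psi-\tilde\psi$ have degree $k\ge2$. We claim that
\begin{equation}\label{eq:diffS}
S_\psi-S_{\tilde\psi}=\chi^{\rm top}(\theta)\,t^k+O(|t|^{k-1}).
\end{equation}
If neither phase has degree above $k$, this follows from \eqref{eq:S}. Otherwise the phases $\tilde\psi+\lambda\chi$, $0\le\lambda\le1$, all have the same top part. Step 1 applies to them uniformly, with the same coordinates $v(r,s)$, and the simple zero $s_*$ depends smoothly on $\lambda$. Since $s_*$ is a critical point,
\[
\frac d{d\lambda}S_{\tilde\psi+\lambda\chi}=\chi(v_*+t\theta)-\chi(v_*).
\]
The point $v_*$ is bounded, so integration over $\lambda$ proves \eqref{eq:diffS}.

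By \eqref{eq:logG} and \eqref{eq:diffS},
\[
\log|G_\psi(t\theta)|-\log|G_{\tilde\psi}(t\theta)|=-\chi^{\rm top}(\theta)\im t^k+O(|t|^{k-1}).
\]
For large $|t|$ the right side has modulus at least $c|t|^2$, and its sign does not depend on $t\in\Sigma$ or $\theta\in I$. Numbering the functions by decreasing size gives the second bound in \eqref{eq:order}.
\end{proof}

\emph{Proof of Theorem \ref{thm:unique}.}
The function $\hat d=\sum_jH_{\phi_j}\hat x_j$ is bounded and compactly supported, so $d$ is real analytic. In part 1 we thus have $\hat d\equiv0$.

Let $\psi_1,\dots,\psi_q$ be the distinct polynomials among the $\phi_j$ and $\phi_j^\sharp$, numbered as in Lemma \ref{lem:growth}. Fix $\theta\in I$ and put
\[
d^\pm(t)=\sum_{j=1}^pH^\pm_{\phi_j}(t)\,\hat x_j(t\theta),\qquad|t|<2 .
\]
Then $d^\pm(t)=\hat d(t\theta)$ for $0\le\pm t<2$, and Lemma \ref{lem:cusp} gives
\begin{equation}\label{eq:F}
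\tfrac12\big(d^+(t)+d^-(t)\big)=F(t):=\sum_{l=1}^qg_l(t)Y_l(t).
\end{equation}
Here the coefficients are as follows. By admissibility, each $\psi_l$ belongs to $\{\phi_j,\phi_j^\sharp\}$ for exactly one $j$. We have $Y_l(t)=\hat x_j(t\theta)$ if $\phi_j=\phi_j^\sharp$, and $Y_l(t)=\frac12\hat x_j(t\theta)$ otherwise.

By the identity theorem $d^\pm\equiv0$, so the entire function $F$ vanishes identically. Suppose that some $Y_l\not\equiv0$, and take the smallest such $l$. By \eqref{eq:mintype}, all $Y_k$ satisfy $|Y_k|_T\le e^{o(T^2)}$. By \eqref{eq:order},
\[
|Y_l(t)|\le e^{-c|t|^2}\sum_{k>l}|Y_k(t)|\le e^{-c|t|^2+o(|t|^2)}\qquad(t\in\Sigma).
\]
The mean of $\log|Y_l|$ over $|t|=T$ is therefore at most $-cT^2/(6M)+o(T^2)$. This contradicts (F1). Hence every $\hat x_j$ vanishes on the cone $\{t\theta:t>0,\ \theta\in I\}$, and by analyticity $x_j=0$.

For part 2, form $d-\tilde d$ and merge the terms whose phases are equal or twins. Each merged term involves at most one layer from each image, and the remaining phases are admissible. By part 1, every merged term has layer zero. As all $x_j$ and $\tilde x_j$ are nonzero, they are matched in equal pairs. \hfill$\square$

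\subsection{Stability}
From now on the phases are fixed.

\begin{theorem}\label{thm:stable}
Let $\phi_1,\dots,\phi_p\in\mathcal P$ be admissible and of degree at most $M$, and let $R,B>0$. Put $\kappa=1$ if $M=2$, and $\kappa=(2/(M+1))^{2p}$ if $M>2$. There are $C,\alpha>0$, depending only on these data, with the following property. If the layers $x_j$ are supported in $|y|\le R$, $\|x_j\|_1\le1$ and $\|\sum_jh_{\phi_j}*x_j\|_{L^2}\le\epsilon\le1$, then
\begin{equation}\label{eq:stable}
\max_j\,[x_j]_B\le C\,\omega(\epsilon),\qquad\omega(\epsilon):=\exp(-\alpha|\log\epsilon|^\kappa).
\end{equation}
In particular $\omega(\epsilon)=\epsilon^\alpha$ for quadratic phases.
\end{theorem}

By linearity, this bounds the difference of two objects in terms of the difference of their images. The main step is to separate the terms of \eqref{eq:F} quantitatively.

\begin{lemma}\label{lem:peel}
Let $g_1,\dots,g_q$ be as in Lemma \ref{lem:growth}, with $q\le2p$. Let $Y_l$ be entire functions with $|Y_l(t)|\le e^{R|t|}$, and suppose that $F=\sum_lg_lY_l$ satisfies $|F|_1\le\eta\le1$. Then
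\[
\max_l|Y_l|_1\le C\exp(-c|\log\eta|^\kappa),
\]
where the constants do not depend on the $Y_l$ or on $\theta\in I$.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is small and that some $Y_l\not\equiv0$. Put $V(T)=\max_l|Y_l|_T$ and $F_l=\sum_{k\ge l}g_kY_k$.

\emph{Step 1: removing one term.} There is $c_0>0$ such that, for all large $T$ and all $v\ge V(T)$,
\begin{equation}\label{eq:peel}
|F_l|_T\le e^{-2a_0T^M}v\quad\Longrightarrow\quad|Y_l|_{T/2}\le e^{-c_0T^2}v .
\end{equation}
Indeed, let $J$ be the segment $T/4\le|t|\le T/2$ of a fixed ray in $\Sigma$. On $J$, \eqref{eq:order} gives
\[
|Y_l|\le\frac{|F_l|}{|g_l|}+\sum_{k>l}\frac{|g_k|}{|g_l|}|Y_k|\le\big(e^{-a_0T^M}+qe^{-cT^2/16}\big)v .
\]
Since $|Y_l|_T\le v$, the claim follows from (F3), whose exponent does not depend on $T$.

\emph{Step 2: arbitrary degree.} Suppose that $|F_l|_1\le e^{-\lambda}$ with $\lambda$ large, and take $T=\lambda^{1/(M+1)}$. By (F2),
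\[
\log|F_l|_T\le-\frac{\log2}{\log(2T)}T^{M+1}+CT^M\le-2a_0T^M .
\]
Then \eqref{eq:peel} with $v=e^{RT}$ gives $|Y_l|_1\le e^{RT-c_0T^2}$. Since $F_{l+1}=F_l-g_lY_l$, both $|Y_l|_1$ and $|F_{l+1}|_1$ are at most $\exp(-\frac{c_0}2\lambda^{2/(M+1)})$. Applying this $q$ times proves the lemma for $M>2$. For $M=2$ it shows that
\[
\ell:=-\log V(1)
\]
is as large as we wish once $\eta$ is small.

\emph{Step 3: removing all terms when $M=2$.} Fix $\beta\in(0,1/2]$ with $4a_0\beta^2\le c_0$. Put $\sigma=\beta^q$ and $c_1=c_0\sigma^2$. We claim that, for large $T$,
\begin{equation}\label{eq:peelall}
|F|_T\le e^{-2a_0T^2}V(T)\quad\Longrightarrow\quad V(\sigma T)\le e^{-c_1T^2}V(T).
\end{equation}
Let $T_l=\beta^{l-1}T$ for $l\geq1$, and let $v=V(T)$. If $|F_l|_{T_l}\le e^{-2a_0T_l^2}v$, then \eqref{eq:peel} gives $|Y_l|_{T_{l+1}}\le e^{-c_0T_l^2}v$. Consequently
\[
|F_{l+1}|_{T_{l+1}}\le\big(e^{-2a_0T_l^2}+e^{a_0T_{l+1}^2-c_0T_l^2}\big)v\le2e^{-3a_0T_{l+1}^2}v\le e^{-2a_0T_{l+1}^2}v .
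\]
Induction on $l$ proves \eqref{eq:peelall}.

\emph{Step 4: doubling.} Fix $K>3\log(1/\sigma)/c_1$, and define $T>1$ by $T^2\log T=K\ell$. By (F2), $\log V(r)$ is a convex function of $\log r$. Its slope for $r\le2T$ is at most the slope of the chord between $r=2T$ and $r=2T^{3/2}$. Since $e^{-\ell}\le V(r)\le e^{Rr}$ for $r\ge1$, this slope is at most
\[
\frac{2RT^{3/2}+\ell}{\frac12\log T}\le\frac{3T^2}K
\]
for large $\ell$. It follows that $V(\sigma T)>e^{-c_1T^2}V(T)$ and $V(2T)\le e^{CT^2}V(T)$. In view of \eqref{eq:peelall}, these two inequalities give
\[
|F|_T>e^{-2a_0T^2}V(T),\qquad|F|_{2T}\le e^{CT^2}V(T).
\]
Now apply (F2) to $F/V(T)$:
\[
-2a_0T^2\le\frac{\log2}{\log(2T)}\log\frac\eta{V(T)}+CT^2 .
\]
Hence $\log(V(T)/\eta)\le CT^2\log T=CK\ell$. As $V(T)\ge e^{-\ell}$, we obtain $|\log\eta|\le(CK+1)\ell$, that is, $V(1)\le\eta^{1/(CK+1)}$.
\end{proof}

\emph{Proof of Theorem \ref{thm:stable}.}
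We may assume that $\epsilon$ is small. The function $\hat d=\sum_jH_{\phi_j}\hat x_j$ has Lipschitz constant at most $C$ on $\R^2$. If $s=\max|\hat d|$, then $|\hat d|\ge s/2$ on a disc of radius $cs$. Plancherel's theorem therefore gives $s\le C\epsilon^{1/2}$.

Fix $\theta\in I$. The functions $d^\pm$ in \eqref{eq:F} are bounded by $C$ on $|t|<3/2$, and by $s$ on the segments $0\le\pm t\le1$. By (F3), $|F|_1\le C\epsilon^c$. Lemma \ref{lem:peel} now yields
\[
|\hat x_j(t\theta)|\le C\exp(-c|\log\epsilon|^\kappa)\qquad(0\le t\le1,\ \theta\in I).
\]
The set of these frequencies contains a square $J_1\times J_2$. Moreover $|\hat x_j(\xi)|\le e^{R|\xi|}$ on $\C^2$. Apply (F3) in $\xi_1$ for each $\xi_2\in J_2$, and then in $\xi_2$ for each $\xi_1\in[-B,B]$. This extends the bound, with a smaller $c$, to $[-B,B]^2$. \hfill$\square$

\subsection{Convex layer method}
Theorem \ref{thm:stable} shows that the nonconvex constraint $\bm x_j=w_j\bm x$ is not needed for recovery. This leads to Algorithm \ref{alg}.

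\begin{algorithm}[H]
\caption{Convex layer method}\label{alg}
\begin{algorithmic}
\STATE{\textbf{Input:}} data $\bm d$, matrices $A_1,\dots,A_p$ and a parameter $\mu>0$.
\STATE{\textbf{Output:}} layers $\bm x_1,\dots,\bm x_p$, object $\bm x$ and weights $\bm w$.
\STATE{\textbf{Step 1}} Find a feasible point of \eqref{eq:convex} with $\Psi(\bm x_1,\dots,\bm x_p)\le\inf\Psi+1$.
\STATE{\textbf{Step 2}} Set $\bm x=\sum_j\bm x_j$ and $w_j=\|\bm x_j\|_1/\|\bm x\|_1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
Fix admissible phases and $R,B>0$, and let $\omega$ be the modulus in Theorem \ref{thm:stable} for the radius $2R$. Let $x_1^*,\dots,x_p^*$ be nonnegative measures on $[-R,R]^2$ whose masses sum to one. Suppose that
\[
\Big\|\bm d-\mathcal S\sum_jh_{\phi_j}*x_j^*\Big\|_2\le\epsilon,\qquad\text{and put}\quad\eta=\epsilon+n^{-1}+L^{-1}+\mu^{-1/2}.
\]
There are $C,\eta_0>0$, depending only on the phases, $R$ and $B$, such that for $\eta\le\eta_0$ the output of Algorithm \ref{alg} satisfies
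\[
\max_j\,[\bm x_j-x_j^*]_B\le C\omega(\eta).
\]
If $x_j^*=w_j^*x^*$ with $\sum_jw_j^*=1$, then also
\[
\|\bm w-\bm w^*\|_2+[\bm x-x^*]_B\le C\omega(\eta),
\]
and this last bound holds for every global minimizer of \eqref{eq:myopic} as well.
\end{theorem}
\begin{proof}
Let $f=\sum_jh_{\phi_j}*x_j$, with any layers supported in the square. Its spectrum lies in $[-2,2]^2$, so the scaled samples on the whole lattice have norm $\|f\|_{L^2}$. Also $|f(y)|\le C|y|^{-2}\sum_j\|x_j\|_1$ for $|y|\ge4R$. For large $L$ it follows that
\begin{equation}\label{eq:sampling}
\|\mathcal Sf\|_2\le\|f\|_{L^2}\le\|\mathcal Sf\|_2+CL^{-1}\sum_j\|x_j\|_1 .
\end{equation}

Define $\bm x_j^\circ$ by moving the mass of $x_j^*$ to the nearest grid nodes, with a fixed rule for ties. Then $[\bm x_j^\circ-x_j^*]_2\le C/n$ and $\sum_j\TV(\bm x_j^\circ)\le4$. By \eqref{eq:sampling} and Step 1 of the algorithm,
\begin{equation}\label{eq:compare}
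\Psi(\bm x_1,\dots,\bm x_p)\le\Psi(\bm x_1^\circ,\dots,\bm x_p^\circ)+1\le\frac\mu2(\epsilon+C/n)^2+5 .
\end{equation}
Hence $\|\sum_jA_j\bm x_j-\bm d\|_2\le C\eta$.

Let $m=\sum_j\|\bm x_j\|_1$ and $f=\sum_jh_{\phi_j}*\bm x_j$. By positivity $\hat f(0)=m$, and $\hat f$ has Lipschitz constant at most $Cm$. Together with \eqref{eq:sampling}, this gives $cm\le\|f\|_{L^2}\le C+Cm/L$. Thus $m\le C$ if $\eta_0$ is small. Applying \eqref{eq:sampling} once more, we find
\[
\Big\|\sum_jh_{\phi_j}*(\bm x_j-x_j^*)\Big\|_{L^2}\le C\eta .
\]
Theorem \ref{thm:stable}, applied to a fixed multiple of the differences $\bm x_j-x_j^*$, proves the first bound. The second follows by summing over $j$ and by evaluating the Fourier transforms at $\xi=0$.

In the separable case $\bm x_j^\circ=w_j^*\bm x^\circ$, where $\bm x^\circ=\sum_j\bm x_j^\circ$, and $(\bm x^\circ,\bm w^*)$ is feasible for \eqref{eq:myopic}. A global minimizer of \eqref{eq:myopic} therefore satisfies \eqref{eq:compare} with $\bm x_j=w_j\bm x$. No other property of the output was used, apart from nonnegativity.
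\end{proof}

\subsection{Complexity analysis}
The proof uses only \eqref{eq:compare}, so Step 1 may be restricted to layers of total mass at most one. This convex set has Euclidean diameter at most $2$. The columns of $A_j$ have bounded norm, so $\Psi$ has Lipschitz constant $O(\mu n)$ on it. The projected subgradient method thus reaches the required accuracy in $O(\mu^2n^2)$ steps \cite{Nesterov}. Given the matrices, each step costs $O(n^2L^2+n^2\log n)$ operations for fixed $p$.

For quadratic phases, an error $\delta$ is attained when $\epsilon\le c\delta^{1/\alpha}$ and $n$, $L$, $\mu^{1/2}$ are of order $\delta^{-1/\alpha}$. The total cost is then polynomial in $1/\delta$, from any starting point. This count is crude, and any convex TV solver can be used in Step 1.

\subsection{Comparison with the separable model}
Separability is not needed for uniqueness, but it improves the conditioning. We show this for pure defocus. Write $h_z$ and $H_z$ for the PSF and the transfer function of $z|u|^2$. The proof of Lemma \ref{lem:cusp} gives
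\begin{equation}\label{eq:Hz}
H_z(\rho)=\frac4\pi\int_{\rho/2}^1\sqrt{1-s^2}\,\cos\big(z\rho(2s-\rho)\big)\,ds,\qquad\rho=|\xi|\le2 .
\end{equation}
For negative or complex $\rho$ with $|\rho|<2$, $H_z(\rho)$ denotes the holomorphic continuation of this expression. The depths $\pm z$ are twins, so a depth profile is a probability measure $w$ on an interval $[0,Z]$. We put $h_w=\int h_z\,dw(z)$ and $\nu_k(w)=\int z^{2k}dw(z)$.

\begin{theorem}\label{thm:sep}
Let $x,\tilde x$ be probability measures on $|y|\le R$, and let $w,\tilde w$ be probability measures on $[0,Z]$. If $\|h_w*x-h_{\tilde w}*\tilde x\|_{L^2}\le\epsilon\le1/2$, then for every $k\ge1$
\[
|\nu_k(w)-\nu_k(\tilde w)|\le C(k,R,Z)\,\epsilon\,|\log\epsilon|^{4k+4}.
\]
In particular, equal images imply $w=\tilde w$ and $x=\tilde x$. If both profiles are supported on $p$ fixed depths, their weights differ by at most $C\epsilon|\log\epsilon|^{4p}$, where $C$ also depends on these depths.
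\end{theorem}
\begin{proof}
Let $H_w=\int H_z\,dw(z)$. The mean of $\widehat{h_w*x}$ over the circle $|\xi|=\rho$ is
\[
\bar d(\rho)=H_w(\rho)\int J_0(\rho|y|)\,dx(y),
\]
where $J_0$ is the Bessel function. The function $\bar d$ is holomorphic for $|\rho|<2$ and bounded by $C$ for $|\rho|\le3/2$. It satisfies $\bar d(0)=1$ and $\bar d'(0)=-2/\pi$. Since $J_0$ is even, the product $\bar d(\rho)H_w(-\rho)$ is even. For given data this is a linear condition on $w$, analogous to the cross relation of multichannel deconvolution \cite{XLTK}.

Expanding the cosine in \eqref{eq:Hz} gives $H_w(\rho)=\sum_{j\geq0}\nu_j\rho^{2j}a_j(\rho)$, where
\[
a_j(\rho)=\frac{4(-1)^j}{\pi(2j)!}\int_{\rho/2}^1\sqrt{1-s^2}\,(2s-\rho)^{2j}\,ds .
\]
The coefficient of $\rho^{2k+1}$ in $\bar d(\rho)H_w(-\rho)$ vanishes. This is a linear equation in $\nu_0=1,\nu_1,\dots,\nu_k$. For $k\ge1$ the coefficient of $\nu_k$ is
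\[
-\frac2\pi a_k(0)-a_k'(0)=a_k(0)\left(k\,\frac{\int_0^1s^{2k-1}\sqrt{1-s^2}\,ds}{\int_0^1s^{2k}\sqrt{1-s^2}\,ds}-\frac2\pi\right).
\]
It is nonzero, because the quotient of the integrals exceeds $1$. By induction, $\nu_k$ is a fixed polynomial in the bounded quantities $\bar d^{(j)}(0)$, $j\le2k+1$. It remains to estimate the change in these derivatives.

Let $\Delta$ be the difference of the functions $\bar d$ for the two images. Then $\int_0^1\Delta^2\rho\,d\rho\le C\epsilon^2$. Let $P$ be the Taylor polynomial of $\Delta$ of degree $N=\lceil3|\log\epsilon|\rceil$; we may assume $N\ge2k+1$. On $[0,1]$ we have $|\Delta-P|\le C(2/3)^N\le C\epsilon$, so $\int_0^1P^2\rho\,d\rho\le C\epsilon^2$. Markov's inequality on $[0,1]$ states that $\|P'\|_\infty\le2N^2\|P\|_\infty$ \cite{BE}. Hence $|P|\ge\|P\|_\infty/2$ on a subinterval of length $1/(4N^2)$, which gives $\|P\|_\infty\le CN^2\epsilon$. Applying Markov's inequality $j$ more times,
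\[
|\Delta^{(j)}(0)|=|P^{(j)}(0)|\le CN^{2j+2}\epsilon\qquad(j\le2k+1).
\]
This proves the estimate.

The moments $\nu_k$ determine $w$ on $[0,Z]$, by the Weierstrass theorem. Since $H_w(0)=1$, the image then determines $\hat x$ near the origin, and hence $x$. For $p$ fixed depths, the weights solve an invertible Vandermonde system with right side $(\nu_0,\dots,\nu_{p-1})$.
\end{proof}

\section{Examples}
The examples in this section are analytic, and show the limits of Theorems \ref{thm:unique} and \ref{thm:stable}. The first two use the representation
\begin{equation}\label{eq:hopkins}
H_z(\rho)=\arccos(\rho/2)\,E_z(\rho^2)+\rho\sqrt{4-\rho^2}\;O_z(\rho^2),\qquad0\le\rho\le2,
\end{equation}
where $E_z$ and $O_z$ are real entire functions of exponential type and $E_z(0)=2/\pi$. This is essentially Hopkins' series \cite{Hopkins}. To verify it, expand
\[
\tfrac4\pi\sin^2\gamma\,\cos\big(z\rho(2\cos\gamma-\rho)\big)=\sum_{k\ge0}c_k(\rho)\cos k\gamma ,
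\]
and substitute $s=\cos\gamma$ in \eqref{eq:Hz}. With $U_k$ the Chebyshev polynomials of the second kind, we get
\[
H_z(\rho)=c_0(\rho)\arccos(\rho/2)+\tfrac12\sqrt{4-\rho^2}\,\sum_{k\ge1}k^{-1}c_k(\rho)U_{k-1}(\rho/2).
\]
The symmetry $(\gamma,\rho)\mapsto(\pi-\gamma,-\rho)$ shows that $c_k$ has the parity of $k$. So $c_0$ is even and the last sum is odd. Shifting the integral for $c_k$ to $|\im\gamma|=\log(2+2|\rho|)$ gives $|c_k(\rho)|\le Ce^{C|\rho|^2}(2+2|\rho|)^{-k}$ on $\C$. The three-term recurrence gives $|U_k(\rho/2)|\le(1+|\rho|)^k$. Thus $c_0$ and the sum are entire and bounded by $Ce^{C|\rho|^2}$, which proves \eqref{eq:hopkins}. Below we write $E_j$ and $O_j$ for $E_{z_j}$ and $O_{z_j}$.

\begin{example}\rm
\emph{Gaussian decay does not suffice.} Take any three distinct depths $z_j\ge0$. There are real entire functions $N_1,N_2,N_3$ of exponential type, not all zero, with $\sum_jN_jE_j=\sum_jN_jO_j=0$. Indeed, take the cross product of $(E_j)$ and $(O_j)$, or take $(E_2,-E_1,0)$ if that product vanishes identically. Define
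\[
\hat x_j(\xi)=N_j(\xi\cdot\xi)\,e^{-a\,\xi\cdot\xi}.
\]
For large $a$ we have $|\hat x_j(\xi+i\zeta)|\le Ce^{-|\xi|^2+C|\zeta|^2}$ for all real $\xi,\zeta$. A contour shift gives $|x_j(y)|\le Ce^{-c|y|^2}$. By \eqref{eq:hopkins}, $\sum_jh_{z_j}*x_j=0$. The positive and negative parts of the real functions $x_j$ are therefore two different nonnegative objects with Gaussian decay and the same image.
\end{example}

\begin{example}\rm
\emph{The H\"older exponent decreases with $p$.} Take any $p\ge3$ distinct depths $z_j\ge0$, any $R>0$, and $B=2$. We show that \eqref{eq:stable} forces
\[
\alpha\le\frac4{p+2}.
\]
Given $N$, let $K=\lfloor(pN-1)/2\rfloor$. Since $2K<pN$, there are real polynomials $P_j$ of degree less than $N$, not all zero, such that $\sum_jP_jE_j$ and $\sum_jP_jO_j$ vanish to order $K$ at the origin. Normalize the largest of their coefficients to modulus one. Then $\max_j\max_{[0,4]}|P_j|\ge e^{-CN}$, by the Chebyshev growth bound for polynomials \cite{BE}. The $k$th Taylor coefficients of $E_j$ and $O_j$ are at most $C^{k+1}/k!$ in modulus. Both sums are therefore bounded on $[0,4]$ by
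\[
\frac{e^{CN}}{(K-N)!}\le e^{CN}N^{-(p/2-1)N}.
\]

Let $r=\min(R/3,1/6)$, and let $\chi_N$ be the $2N$-fold convolution of the uniform probability density on $[-r/N,r/N]^2$. It is supported in $|y|\le3r$, so $\hat\chi_N\ge1/2$ on $|\xi|\le2$. Placing at most one derivative on each factor shows that its derivatives of order $k\le2N$ have mass at most $(N/r)^k$. For a suitable constant $C_1$, the layers
\[
x_j=(C_1N)^{-2N}P_j(-\nabla^2)\chi_N
\]
thus satisfy $\|x_j\|_1\le1$. By \eqref{eq:hopkins},
\[
\max_j\,[x_j]_2\ge e^{-CN}N^{-2N},\qquad\Big\|\sum_jh_{z_j}*x_j\Big\|_{L^2}\le e^{CN}N^{-(p/2+1)N}.
\]
Letting $N\to\infty$ proves the claim. In particular, the nearly Lipschitz rate that Theorem \ref{thm:sep} gives for the weights is impossible for three or more unrelated layers.
\end{example}

\begin{example}\rm
\emph{Smooth phases do not suffice.} Let $b_1,b_2,b_3$ be nonzero smooth functions with values in $[0,1]$ and disjoint supports in the open half-disc $\{|u|<1,\ u_1>0\}$. For $s\in\{0,1\}^3$ put $\phi_s=\sum_ks_kb_k$. No two of these phases are equal or twins. However, $e^{i\phi_s}=1+\sum_ks_k(e^{ib_k}-1)$ is affine in $s$, so $h_{\phi_s}$ is quadratic in $s$. Its third mixed difference vanishes:
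\[
\sum_{s\in\{0,1\}^3}(-1)^{s_1+s_2+s_3}h_{\phi_s}=0 .
\]
Hence Theorem \ref{thm:unique} is false for $C^\infty$ phases, even for point sources.
\end{example}

\begin{example}\rm
\emph{Geometric defocus models lose the information.} Defocus is often simulated by convolving a focused PSF $h_1$ with a uniform disc. Then $h_j=h_1*k_j$, where the $k_j$ are compactly supported probability measures and $k_1$ is the point mass at the origin. The object $x$ with weights $\bm w$ has the same image as the object $\sum_jw_jk_j*x$ with weights $(1,0,\dots,0)$. On the whole plane the second object has no larger total variation. This is the known no-blur degeneracy \cite{Levin,PF}. Theorem \ref{thm:unique} shows that no such factorization exists for admissible diffraction PSFs. Our results accordingly do not cover the Gaussian and disc PSFs used in the experiments of \cite{CHNXY}.
\end{example}

\section{Conclusion}
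One incoherent image through a circular pupil determines finitely many localized layers together with their polynomial phases. The myopic model of AO retinal imaging is therefore identifiable for such objects, and its separability assumption is not needed for uniqueness. For known defocus and astigmatism the layers are H\"older stable, and a convex TV problem recovers them at polynomial cost.

The quantitative results have limits. Theorem \ref{thm:stable} assumes known phases, and we do not know whether H\"older stability persists for phases of degree above two. The constants are not explicit, and they necessarily deteriorate as two depths approach each other. The argument also needs a bounded object, such as a field limited by a stop, and a detector that records the light diffracted around it. We have not tested numerically how many layers can be separated at the noise level of a real instrument.

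\begin{thebibliography}{99}
\bibitem{ARR} A. Ahmed, B. Recht and J. Romberg, \emph{Blind deconvolution using convex programming}, IEEE Trans. Inform. Theory, 60 (2014), pp. 1711--1732.
\bibitem{BM} L. Blanco and L. M. Mugnier, \emph{Marginal blind deconvolution of adaptive optics retinal images}, Opt. Express, 19 (2011), pp. 23227--23239.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
\bibitem{CHNXY} X. Chen, J. L. Herring, J. G. Nagy, Y. Xi and B. Yu, \emph{An ADMM-LAP method for total variation myopic deconvolution of adaptive optics retinal images}, arXiv:2001.01053, 2020.
\bibitem{Chimitt} N. Chimitt, A. Almuallem, Q. Guo and S. H. Chan, \emph{Wavefront estimation from a single measurement: uniqueness and algorithms}, arXiv:2504.09395, 2025.
\bibitem{DT} L. Demanet and A. Townsend, \emph{Stable extrapolation of analytic functions}, Found. Comput. Math., 19 (2019), pp. 297--331.
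\bibitem{DE} J. T. Dworaczyk and M. I. Espa\~nol, \emph{Marginalization-based regularization for separable nonlinear least squares problems with applications to semi-blind deblurring}, arXiv:2611.04846, 2026.
\bibitem{Goodman} J. W. Goodman, \emph{Introduction to Fourier Optics}, 3rd ed., Roberts \& Company, 2005.
\bibitem{Hopkins} H. H. Hopkins, \emph{The frequency response of a defocused optical system}, Proc. Roy. Soc. London Ser. A, 231 (1955), pp. 91--103.
\bibitem{LB} R. G. Lane and R. H. T. Bates, \emph{Automatic multidimensional deconvolution}, J. Opt. Soc. Amer. A, 4 (1987), pp. 180--188.
\bibitem{Levin} A. Levin, Y. Weiss, F. Durand and W. T. Freeman, \emph{Understanding blind deconvolution algorithms}, IEEE Trans. Pattern Anal. Mach. Intell., 33 (2011), pp. 2354--2367.
\bibitem{LC} Y. Li and Y. Chi, \emph{Stable separation and super-resolution of mixture models}, arXiv:1506.07347, 2015.
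\bibitem{LLB} Y. Li, K. Lee and Y. Bresler, \emph{Identifiability in blind deconvolution with subspace or sparsity constraints}, arXiv:1505.03399, 2015.
\bibitem{Maretzke} S. Maretzke, \emph{A uniqueness result for propagation-based phase contrast imaging from a single measurement}, Inverse Problems, 31 (2015), 065003.
\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{PSF} R. G. Paxman, T. J. Schulz and J. R. Fienup, \emph{Joint estimation of object and aberrations by using phase diversity}, J. Opt. Soc. Amer. A, 9 (1992), pp. 1072--1085.
\bibitem{PF} D. Perrone and P. Favaro, \emph{A clearer picture of blind deconvolution}, arXiv:1412.0251, 2014.
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{XLTK} G. Xu, H. Liu, L. Tong and T. Kailath, \emph{A least-squares approach to blind channel identification}, IEEE Trans. Signal Process., 43 (1995), pp. 2982--2993.
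\end{thebibliography}

\end{document}
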